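# Sharp limits on dictionary perturbations in $\ell^q$ analysis recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\ell^q$ analysis recovery, $0<q\le1$, from $m$ measurements of a signal with $s$-sparse coefficients in a $d\times n$ Parseval frame. Aldroubi, Chen and Powell proved that, under the D-RIP, small perturbations of the frame are amplified by at most a multiple of $(n/s)^{1/q-1/2}$. We show that the optimal factor is $(n/s)^{1/2}((m+n-d)/s)^{1/q-1}$ whenever $s\log(en/s)\lesssim m<d$. For each frame and matrix satisfying their D-RIP condition, we also find, up to constants, the smallest operator norm of a frame perturbation that destroys recovery. For local Parseval frames, such as filter banks, with redundancy bounded away from one, failure is abrupt. With $m\ll d$ Gaussian measurements and $s\lesssim m/\log(ed/m)$, the worst relative error caused by a perturbation of norm $\tau$ has order $\tau\sqrt{d/m}$, with high probability, until $\tau$ reaches the order $(m/(d\log(ed/m)))^{1/q-1/2}$. At that order a rank-one perturbation causes relative error at least $1/2$, whichever measurement matrix is used.

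*Keywords:* Compressed sensing, redundant dictionary, perturbation, lower bounds, quotient property

## 1. Introduction

In compressed sensing with a dictionary, a signal $z_0\in\mathbb R^d$ is observed through $m<d$ linear measurements, and its coefficient vector $D^*z_0\in\mathbb R^n$ is assumed to be nearly $s$-sparse. The defect of sparsity is measured by $\sigma_s(D^*z_0)_q$, the $\ell^q$ distance to the $s$-sparse vectors. Suppose that the data satisfy $\|y-Bz_0\|_2\le\epsilon$, and that the decoder has only approximations $A$ and $\widetilde D$ of $B$ and $D$. It computes

$$\widetilde z\in\arg\min\|\widetilde D^*z\|_q^q\quad\text{subject to }\|Az-y\|_2\le\epsilon.\tag{1.1}$$

Throughout, $0<q\le1$, $\nu_A$ is the least positive singular value of $A$, and

$$\gamma=\frac1q-\frac12,\qquad \tau=\|\widetilde D-D\|_{op},\qquad \zeta=\frac{\|A-B\|_{op}}{\nu_A}.$$

The unperturbed convex problem was analyzed in [2], and matrix perturbations for $D=I$ in [3]. Aldroubi, Chen and Powell [1] treated both perturbations together. For a Parseval frame $D$ and a matrix $A$ with a suitable restricted isometry property, their Theorem 3.4 gives

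$$\|\widetilde z-z_0\|_2\le C\Big(\epsilon+s^{-\gamma}\sigma_s(D^*z_0)_q+(n/s)^\gamma(\tau+\zeta)\|z_0\|_2\Big)\quad\text{if }\tau\le c(s/n)^\gamma.\tag{1.2}$$

Their Theorem 3.1 assumes only a null space property and has the factor $n^\gamma$. They point out the size of these factors, but do not decide whether they are needed.

The closest related results concern other decoders or unperturbed bases. Dictionary perturbations for the synthesis method are studied in [4]. For $D=I$ and $q=1$, Cahill, Chen and Wang [5] construct kernels with the null space property that are less stable than those of restricted isometries. Wojtaszczyk [6] controls unknown measurement errors by a quotient property. This was extended to $q<1$ by Saab and Yılmaz [7] and expressed through quotient constants by Brugiapaglia and Adcock [8]. Cohen, Dahmen and DeVore [9] show that uniform $\ell^2$ instance optimality costs a factor of order $\sqrt{d/m}$. For $q<1$ this is polynomially smaller than the factor in (1.2), and we know of no earlier result that closes the gap.

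### 1.1. Overview and main results

We determine how far both the error factor and the restriction on $\tau$ in (1.2) can be improved. All frames $D$ are real Parseval frames, and perturbations are worst case in operator norm.

Theorem 3.1 attaches a condition number $\kappa$ to each pair $(A,D)$. Under the null space property it replaces $n^\gamma$ in the error bound. Under the restricted isometry property, every signal with $s$-sparse coefficients is first lost at perturbations of order $1/\kappa$.

Theorem 3.3 multiplies the factor in (1.2) by $((m+n-d)/n)^{1/q-1}$. An example shows that the result is optimal for all dimensions with $Cs\log(en/s)\le m<d\le n$.

Theorem 3.4 treats frames whose atoms interact locally, with $m\ll d$ and $s$ at most a small multiple of $m/\log(ed/m)$. For Gaussian matrices the error factor drops to $\sqrt{d/m}$ for every $q$. However, if the redundancy is bounded away from one and $s$ has the largest allowed order, no measurement matrix relaxes the restriction $\tau\lesssim(s/n)^\gamma$.

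Section 2 collects definitions and known tools, Section 3 states the theorems, and Section 4 proves them.

## 2. Background

The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $q$, and on the parameters $\alpha,\delta,L$ below when these occur in the hypotheses. We write $X\asymp Y$ for $cY\le X\le CY$.

### 2.1. Restricted isometry and null space properties

The *D-RIP constant* $\delta_s$ of [2] is the least $\delta$ such that

$$(1-\delta)\|Dx\|_2^2\le\|ADx\|_2^2\le(1+\delta)\|Dx\|_2^2$$

for all $s$-sparse $x$. We use the condition

$$\delta_{7s}\le\delta<\frac{36^\gamma-3}{36^\gamma-1}.\tag{2.1}$$

The right side is at least $3/5$. The hypothesis of [1, Theorem 3.4] has $6(3/2)^{2/q-2}$ in place of $36^\gamma$, and so implies (2.1).

Following [1], $A$ has *$D$-NSP$_q$ of order $s$* if $\|(D^*h)_T\|_q^q<\|(D^*h)_{T^c}\|_q^q$ for all nonzero $h\in\ker A$ and all $|T|\le s$. It has constant $\alpha<1$ if the left side is always at most $\alpha$ times the right. By the triangle inequality, this property makes every $z$ with $s$-sparse $D^*z$ the unique minimizer of $\|D^*\cdot\|_q$ on $z+\ker A$.

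### 2.2. Local frames

Join two indices in $\{1,\dots,n\}$ when the corresponding columns of $D$ are not orthogonal. Let $\Omega(j,R)$ be the ball of radius $R$ about $j$ in this graph. For an integer $L\ge1$, call $D$ *$L$-local* if

$$n\le Ld\quad\text{and}\quad|\Omega(j,R)|\le LR^L\quad\text{for all }j\text{ and all integers }R\ge1.$$

Orthonormal bases are local. So are Parseval filter banks with fixed finite filters on periodic grids, including undecimated wavelet frames with a fixed number of levels. In these examples $L$ does not depend on $d$.

### 2.3. Four known estimates

A *Gaussian* matrix with $m$ rows has independent $\mathcal N(0,1/m)$ entries.

**(F1)** Fix $M$ subspaces of dimension at most $l$, and let $m\ge C(l+\log M)$. With probability at least $1-2e^{-cm}$, a Gaussian $G$ satisfies $\big|\|Gu\|_2^2-\|u\|_2^2\big|\le\|u\|_2^2/8$ on their union. This is [10, Lemma 5.1] with a union bound.

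**(F2)** Let $G$ be $m\times N$ Gaussian with $N\ge2m$. With probability at least $1-2e^{-cm}$, one has $\|G\|_{op}\le3\sqrt{N/m}$, and every $y$ equals $Ga$ for some $a$ with $\|a\|_1\le C\sqrt{m/\log(eN/m)}\,\|y\|_2$. See [11, Chapters 9 and 11].

**(F3)** If $m<N$, every subspace of $\mathbb R^N$ of codimension at most $m$ contains a vector $a$ with $\|a\|_2=1$ and $\|a\|_q\le C\max\{1,m/\log(eN/m)\}^\gamma$ [12, Theorem 1.1].

**(F4)** Let the columns of a matrix $H$ have Euclidean norm at most $\beta$. For every $a$ and every integer $l\ge1$ there is an $l$-sparse $a'$ with $\|a'\|_1\le\|a\|_1$ and $\|H(a-a')\|_2\le\beta\|a\|_1/\sqrt l$. This is Maurey's lemma [13].

## 3. Main theorems

The standing assumptions and notation are as follows.

- $D$ is $d\times n$ with $DD^*=I$. The matrix $P=D^*D$ is the orthogonal projection onto $U=\operatorname{ran}D^*$.
- $A$ is $m\times d$ of rank $m$, where $1\le m<d$.
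- $W=D^*(\ker A)$. Its codimension in $\mathbb R^n$ is $p=m+n-d$.

For $t>0$ put $J_t(u)=\max\{\|u\|_2,\|u\|_q/t\}$, and define

$$\rho=\min_{v\in W\setminus\{0\}}\frac{\|v\|_q}{\|v\|_2},\qquad \kappa_t=\max_{\|f\|_2\le1}\ \min_{u\in f+W}J_t(u),\qquad\kappa=\kappa_\rho.$$

This is a simultaneous quotient constant in the spirit of [6–8]. Here $f$ ranges over the whole coefficient space $\mathbb R^n$, including directions that no signal produces.

By *exact data* we mean $B=A$ and $\epsilon=0$. For $z_0\ne0$, let $\mathcal E(t;z_0)$ be the supremum of $\|\widetilde z-z_0\|_2/\|z_0\|_2$ over all $\widetilde D$ with $\tau\le t$ and all solutions of (1.1) with exact data. The *breakdown radius* is

$$\tau_*(z_0)=\inf\{t:\mathcal E(t;z_0)\ge1/2\}.$$

Let $Z_s$ be the set of nonzero $z_0$ for which $D^*z_0$ is $s$-sparse.

**Theorem 3.1.**

(a) *Suppose that $A$ has $D$-NSP$_q$ of order $s$ with constant $\alpha<1$, and that $\tau\le c/\kappa$. Then $A$ has $\widetilde D$-NSP$_q$ of order $s$, and every solution of (1.1) satisfies*

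$$\|\widetilde z-z_0\|_2\le C\Big(\frac{\kappa\epsilon}{\nu_A}+\frac{\sigma_s(D^*z_0)_q}{\rho}+\kappa(\tau+\zeta)\|z_0\|_2\Big).$$

(b) *Let $A$ be arbitrary, and let $z_0\neq0$ satisfy $\|D^*z_0\|_q\le\rho\|z_0\|_2$. There is a perturbation of $D$ of rank at most one, with $\tau\le5\cdot3^{1/q}/\kappa$, for which every solution with exact data has error at least $\|z_0\|_2/2$.*

(c) *For all $A$ and $D$,*

$$c\Big(\frac{p}{\log(en/p)}\Big)^\gamma\le\rho\kappa\le2^{1/q}n^{1/2}p^{1/q-1}.$$

The first assertion in (a) answers the question in [1, Remark 3.5(iv)] quantitatively for Parseval frames. Since $\|D^*z_0\|_q\le s^\gamma\|z_0\|_2$ on $Z_s$, the three parts give the following.

**Corollary 3.2.** *Suppose that $A$ has $D$-NSP$_q$ of order $s$ with constant $\alpha<1$, and that $s^\gamma\le\rho$. Then $\tau_*(z_0)\asymp1/\kappa$ for every $z_0\in Z_s$. If also $n\ge(1+\eta)d$ with $\eta>0$, then $\tau_*(z_0)\asymp\rho/n^\gamma$, with constants that also depend on $\eta$.*

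Both hypotheses follow from (2.1); see the proof of the next theorem. Set

$$\Phi(r)=\Big(\frac ns\Big)^{1/2}\Big(\frac rs\Big)^{1/q-1},$$

so that the factor in (1.2) is $\Phi(n)$.

**Theorem 3.3.**

(a) *Assume (2.1) and $\tau\le c/\Phi(p)$. Every solution of (1.1) satisfies*

$$\|\widetilde z-z_0\|_2\le C\Big(\epsilon+s^{-\gamma}\sigma_s(D^*z_0)_q+\Phi(p)(\tau+\zeta)\|z_0\|_2\Big).\tag{3.1}$$

*If $D$ is $L$-local, then (3.1) holds with $\Phi(m)$ in place of $\Phi(p)$, still under the hypothesis $\tau\le c/\Phi(p)$.*

(b) *Let $C_0s\log(en/s)\le m<d\le n$, where $1\le s\le n$ and $C_0$ is a large absolute constant. There are $D$ and $A$ with $\delta_{7s}\le3/8$, and a unit vector $z_0\in Z_1$, with the following property. For every $t>0$ there is a perturbation with $(\tau,\zeta)=(t,0)$, and another with $(\tau,\zeta)=(0,t)$, for which (1.1) with $\epsilon=0$ has a unique solution, and*

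$$\|\widetilde z-z_0\|_2\ge c\,\Phi(p)\,t.$$

Thus, in the range of (b), the factor in (1.2) has the right order exactly when $q=1$ or $m+n-d\asymp n$. The example in (b) is specially built. The lower bound in part (a) of the next theorem holds for every redundant local frame and every matrix. For an $L$-local frame, $Z_s$ contains all nonzero atoms once $s\ge L$.

**Theorem 3.4.** *Let $D$ be $L$-local and $m\le d/(2L)$. Put $k=m/\log(ed/m)$ and $\tau_0=(k/d)^\gamma$, and let $1\le s\le ck$.*

(a) *Suppose that $n\ge(1+1/L)d$. For every $A$ and every $z_0\in Z_s$ there is a rank-one perturbation of $D$, with $\tau\le C\tau_0$ and $D\widetilde D^*=I$, for which every solution with exact data has error at least $\|z_0\|_2/2$.*

(b) *Let $A$ be Gaussian. With probability at least $1-Ce^{-cm}$,*

$$\mathcal E(t;z_0)\asymp t\sqrt{d/m}\qquad\text{for all }z_0\in Z_s\text{ and }0<t\le c\tau_0.$$

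*If $n=d$, this holds for $0<t\le c\sqrt{m/d}$.*

**Remark 3.5.**

(i) For the frames in Theorem 3.4(a) and Gaussian $A$, the relative error at $t=c\tau_0$ is at most $C(m/d)^{1/q-1}\log^{-\gamma}(ed/m)$. This tends to zero with $m/d$, even for $q=1$. At $t=C\tau_0$ it is at least $1/2$. Gaussian matrices have the largest possible breakdown radius, up to a constant.

(ii) The frames $I$ and $[I,I]/\sqrt2$ define the same unperturbed decoder. Take $q=1/2$ and Gaussian $A$. The first frame tolerates perturbations of order $(m/d)^{1/2}$, while the second fails at order $(m/(d\log(ed/m)))^{3/2}$.

(iii) The harmful $\widetilde D$ in Theorem 3.4(a) is an exact dual frame of $D$, so a test of perfect reconstruction does not detect it.

## 4. Proofs of the main theorems

The $q$th powers of $\|\cdot\|_q$, $\|\cdot\|_2$ and $J_t$ are subadditive. An $l$-sparse vector satisfies $\|u\|_q\le l^\gamma\|u\|_2$ and $\|u\|_q\le l^{1/q-1}\|u\|_1$. Unit vectors are always Euclidean unit vectors.

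Let $\kappa_t^0$ be defined like $\kappa_t$, with $f$ restricted to $U$. Taking $f\in U\cap W^\perp$ shows that $1\le\kappa_t^0\le\kappa_t$.

**Lemma 4.1.** *Let $V\subset\mathbb R^n$ be a subspace of codimension $r\ge1$.*

(i) *If $\|f\|_2\le1$, then $f+V$ contains a $2r$-sparse vector $u$ with $\|u\|_2\le\sqrt{2n/r}$.*

(ii) *There is a unit vector $f\in V^\perp$ such that $\|u\|_q\ge c(r/\log(en/r))^\gamma$ for all $u\in f+V$.*

**Proof.** (i) Put $b=\sqrt n/r$ and $b_j=\max\{b,|f_j|\}$. Minimize $\|u\|_1$ over the $u\in f+V$ with $|u_j|\le b_j$ for all $j$, and let $u$ be an extreme point of the set of minimizers. Then $\|u\|_1\le\|f\|_1\le\sqrt n$, so at most $r$ coordinates have $|u_j|=b_j$.

If more than $r$ coordinates had $0<|u_j|<b_j$, they would support a nonzero $v\in V$. The function $t\mapsto\|u+tv\|_1$ would be affine near zero, hence constant by minimality. This contradicts extremality. So $u$ is $2r$-sparse, and $\|u\|_2^2\le\|f\|_2^2+b\|u\|_1\le2n/r$.

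(ii) Let $Q$ be the orthogonal projection onto $V^\perp$. Let $\Lambda\ge1$ be the maximum, over the unit ball of $V^\perp$, of the $\ell^q$ distance to $V$. Put $l=\lceil(4\Lambda)^{1/\gamma}\rceil$.

Each $f$ in that ball equals $Qu$ with $\|u\|_q\le\Lambda$. After removal of its $l$ largest entries, $u$ has $\ell^1$ norm at most $l^{1-1/q}\Lambda$. By (F4), $f$ lies within $\Lambda l^{-\gamma}\le1/4$ of a span of at most $2l$ columns of $Q$.

Suppose that $x=2l/r\le1$. The unit ball of each such span has a $1/4$-net of size at most $9^{2l}$. Together these form a $1/2$-net for the unit ball of $V^\perp$, so $2^r\le\binom n{2l}9^{2l}$. Hence

$$\log2\le x\log(9en/r)+x\log(1/x)\le x\log(9en/r)+1/e.$$

Thus $l\ge cr/\log(en/r)$, which also holds when $x>1$. Since $l\le2(4\Lambda)^{1/\gamma}$, the claim follows. □

The space $W$ contains a nonzero $(p+1)$-sparse vector, so $\rho\le(2p)^\gamma$. Lemma 4.1(i) therefore gives

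$$\kappa_t\le2^{1/q}n^{1/2}p^{1/q-1}/t\qquad(0<t\le\rho).\tag{4.1}$$

Part (ii) of the next lemma separates the error factor from the breakdown radius. Its proof combines a penalization in the manner of Ekeland [14] with a discrete version of Widman's hole-filling argument [15].

**Lemma 4.2.** *Let $D$ be $L$-local, and put $N=\lceil d/L\rceil$ and $k=m/\log(ed/m)$.*

(i) *There is a matrix $\Psi=[\psi_1,\dots,\psi_N]$ whose columns are orthonormal multiples of columns of $D$. Each $D^*\psi_i$ is $L$-sparse. Moreover $\rho\le C\max\{1,k\}^\gamma$ for every $A$.*

(ii) *Let $0<\theta<1$, $f\in\mathbb R^n$ and $v_0\in U$. There is $w\in U$ with $\|w\|_2\le C(q,L,\theta)\|f\|_2$ and*

$$\|f+v_0\|_q^q\ge\|f+w\|_q^q+\theta\|v_0-w\|_q^q.\tag{4.2}$$

**Proof.** (i) At least $d$ columns are nonzero, and each ball of radius one has at most $L$ points. Greedy selection gives $N$ orthogonal nonzero columns, which we normalize. The sparsity claim follows, and so does $\|D^*\Psi a\|_q\le L^\gamma\|a\|_q$.

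If $m<N$, apply (F3) to $\ker(A\Psi)$ and use $\log(ed/m)\le(1+\log L)\log(eN/m)$. If $m\ge N$, then $\rho\le n^\gamma\le Ck^\gamma$.

(ii) Let $w$ minimize the right side of (4.2) over $U$. Comparison with $v_0$ proves (4.2). Comparison with $w-a$ gives

$$\|f+w\|_q^q\le\|f+w-a\|_q^q+\theta\|a\|_q^q\qquad(a\in U).\tag{4.3}$$

Fix $j$, and write $\Omega_R=\Omega(j,R)$, $X_R=\|w_{\Omega_R}\|_q^q$ and $Y_R=\|f_{\Omega_R}\|_q^q$. For $R\ge1$ take $a=P(w_{\Omega_{R+1}})$. Since $Pw=w$, we have $a=w$ on $\Omega_R$.

Outside $\Omega_R$, the vector $a$ depends only on the entries of $w$ in $\Omega_{R+1}\setminus\Omega_{R-1}$. Each column of $P$ has at most $L$ nonzero entries, all of modulus at most one. Therefore $\|a_{\Omega_R^c}\|_q^q\le L(X_{R+1}-X_{R-1})$, and (4.3) yields

$$X_R-Y_R\le Y_R+\theta X_R+2L(X_{R+1}-X_{R-1}).$$

Since $X_{R-1}\le X_R$, it follows that

$$X_{R-1}\le\omega X_{R+1}+Y_R,\qquad\omega=\frac{2L}{2L+1-\theta}<1.$$

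The sequence $X_R$ is bounded, so iteration over $R=1,3,5,\dots$ gives

$$|w_j|^q\le\sum_{l\ge0}\omega^l\sum_{i\in\Omega(j,2l+1)}|f_i|^q.$$

The zero-one matrix of the relation $i\in\Omega(j,R)$ is symmetric with row sums at most $LR^L$. Its norm on $\ell^{2/q}$ is thus at most $LR^L$. Taking $\ell^{2/q}$ norms in $j$ gives $\|w\|_2^q\le L\sum_l\omega^l(2l+1)^L\|f\|_2^q$. □

All our upper bounds come from one proposition. For $0<\theta<1$ put

$$F_T(v)=\theta\|v\|_q^q-2\|v_T\|_q^q,$$

and note that $|F_T(v+u)-F_T(v)|\le2\|u\|_q^q$.

**Proposition 4.3.** *Suppose that, for some $0<\theta<1$, $\lambda>0$ and $K\ge0$,*

$$\lambda^q\|h\|_2^q\le F_T(D^*h)+(\lambda K\|Ah\|_2)^q\qquad(h\in\mathbb R^d,\ |T|\le s).\tag{4.4}$$

*Let $\mu=\kappa_\lambda$. If $D$ is $L$-local, one may take $\mu=\kappa_\lambda^0$ instead. If $\tau\kappa_\lambda\le c$, then $A$ has $\widetilde D$-NSP$_q$ of order $s$, and every solution of (1.1) satisfies*

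$$\|\widetilde z-z_0\|_2\le C\big(K\epsilon+\sigma_s(D^*z_0)_q/\lambda+\mu(\tau+\zeta)\|z_0\|_2\big).$$

*Here $c$ and $C$ may also depend on $\theta$.*

**Proof.** Write $E=\widetilde D^*-D^*$, $J=J_\lambda$, $x=D^*z_0$ and $\sigma=\sigma_s(x)_q$. We may assume that $(\tau\kappa_\lambda)^q\le1/8$.

*Step 1: The perturbed kernel.* Define $\widetilde\kappa$ like $\kappa_\lambda$, with $\widetilde D^*(\ker A)$ in place of $W$. For a unit vector $f$, choose $a\in\ker A$ such that $u=f+D^*a$ has $J(u)\le\kappa_\lambda$. Then $\|a\|_2\le2\kappa_\lambda$ and $f+\widetilde D^*a=u+Ea$. Applying the definition of $\widetilde\kappa$ to $Ea$ gives $\widetilde\kappa^q\le\kappa_\lambda^q+(2\tau\kappa_\lambda)^q\widetilde\kappa^q$. Hence

$$\widetilde\kappa^q\le2\kappa_\lambda^q.\tag{4.5}$$

Next let $h\in\ker A$ be a unit vector. Write $Eh=u+D^*a$ with $a\in\ker A$ and $J(u)\le\tau\kappa_\lambda$, so that $\|a\|_2\le2\tau\kappa_\lambda$. Then $\widetilde D^*h=D^*(h+a)+u$, and (4.4) gives

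$$F_T(\widetilde D^*h)\ge\lambda^q\big[(1-2\tau\kappa_\lambda)^q-2(\tau\kappa_\lambda)^q\big]>0.$$

This implies $\widetilde D$-NSP$_q$.

*Step 2: A decomposition of the minimizer.* As in [1], choose $g$ with $Ag=(B-A)z_0$ and $\|g\|_2\le\zeta\|z_0\|_2$. Put $h_0=\widetilde z-z_0-g$ and $f=E\widetilde z+D^*g$. Then

$$Ah_0=A\widetilde z-Bz_0,\qquad\|Ah_0\|_2\le2\epsilon,\qquad\widetilde D^*\widetilde z=x+f+D^*h_0.$$

Let $M=C\mu\|f\|_2$. We claim that $f+D^*h_0=b+v$, where $v=D^*h$, $Ah=Ah_0$, and

$$\|b\|_2\le M,\qquad\|b+v\|_q^q\ge\|b\|_q^q+\theta\|v\|_q^q-2(\lambda M)^q.\tag{4.6}$$

For $\mu=\kappa_\lambda$, write $f=b+D^*a$ with $a\in\ker A$ and $J(b)\le M$, and take $h=h_0+a$. The triangle inequality gives (4.6).

For local $D$ and $\mu=\kappa_\lambda^0$, apply Lemma 4.2(ii) with $v_0=D^*h_0$. Since $w\in U$, we can write $w=u+D^*a$ with $a\in\ker A$ and $J(u)\le\kappa_\lambda^0\|w\|_2$. Take $b=f+w-u$ and $h=h_0-a$. Then $v=v_0-w+u$, and (4.6) follows from (4.2) and the bound on $\|w\|_2$.

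*Step 3: A feasible competitor.* By (4.5), there is $a'\in\ker A$ such that $u'=-Eh+\widetilde D^*a'$ satisfies $\|u'\|_q^q\le\lambda^q\|h\|_2^q/4$. The vector $z_1=\widetilde z-h+a'$ has $Az_1=Bz_0$, so it is feasible. Also $\widetilde D^*z_1=x+b+u'$. Minimality gives

$$\|x+b+v\|_q^q-\|x+b\|_q^q\le\lambda^q\|h\|_2^q/4.\tag{4.7}$$

In each coordinate, the numbers $|x_j+b_j+v_j|^q-|x_j+b_j|^q$ and $|b_j+v_j|^q-|b_j|^q$ differ by at most $2\min\{|x_j|^q,|v_j|^q\}$. Let $T$ index the $s$ largest entries of $x$. By (4.6), the left side of (4.7) is at least $F_T(v)-2(\lambda M)^q-2\sigma^q$. Now (4.4) gives

$$\|h\|_2\le C(M+\sigma/\lambda+K\epsilon).$$

*Step 4: The error.* We have $D^*(\widetilde z-z_0)=b+v-E\widetilde z$ and $\|f\|_2\le\tau\|\widetilde z\|_2+\zeta\|z_0\|_2$. Therefore

$$\|\widetilde z-z_0\|_2\le C\big(K\epsilon+\sigma/\lambda+\mu\tau\|\widetilde z\|_2+\mu\zeta\|z_0\|_2\big).$$

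Use $\|\widetilde z\|_2\le\|z_0\|_2+\|\widetilde z-z_0\|_2$. Since $\mu\tau\le c$, the resulting multiple of $\|\widetilde z-z_0\|_2$ can be absorbed on the left. □

**Proof of Theorem 3.1.**

*Step 1: Part (a).* Fix $\theta\in(2\alpha/(1+\alpha),1)$ and put $\lambda^q=(\theta-2\alpha/(1+\alpha))\rho^q$. The null space property gives $F_T(v)\ge\lambda^q\|v\|_2^q$ on $W$.

Any $h$ lies within $\|Ah\|_2/\nu_A$ of $\ker A$. Hence $D^*h=v+u$ with $v\in W$ and $J_\lambda(u)\le\kappa_\lambda\|Ah\|_2/\nu_A$. It follows that

$$\lambda^q\|h\|_2^q\le F_T(v)+\lambda^q\|u\|_2^q\le F_T(D^*h)+3\lambda^qJ_\lambda(u)^q.$$

This is (4.4) with $K=3^{1/q}\kappa_\lambda/\nu_A$. Since $\kappa_\lambda\le(\rho/\lambda)\kappa\le C\kappa$, Proposition 4.3 proves (a).

*Step 2: A second signal with the same data.* Normalize $\|z_0\|_2=1$. Choose a unit vector $h\in\ker A$ with $\|D^*h\|_q=\rho$ and $\langle h,z_0\rangle\ge0$. Put

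$$z_1=z_0-h,\qquad\phi=\frac{z_0+h}{\|z_0+h\|_2}.$$

Then $Az_1=Az_0$, $\langle\phi,z_1\rangle=0$ and $\langle\phi,z_0\rangle\ge1/\sqrt2$. In particular,

$$\|z-z_0\|_2<1/2\quad\Longrightarrow\quad\langle\phi,z\rangle>1/5.\tag{4.8}$$

If $\widetilde D^*=D^*+\tau f\phi^*$ with $\|f\|_2=1$, then $\widetilde D^*z_1=D^*z_1$. Every solution with exact data therefore satisfies

$$\|\widetilde D^*\widetilde z\|_q^q\le\|D^*z_0\|_q^q+\rho^q.\tag{4.9}$$

*Step 3: Part (b).* Suppose first that $\kappa\ge2$. Let $f$ attain the maximum defining $\kappa$, and put $\tau=5\cdot3^{1/q}/\kappa$. Assume that some solution has error below $1/2$, so that $\beta=\langle\phi,\widetilde z\rangle>1/5$. The vector

$$u=\widetilde D^*\widetilde z-D^*z_0=\tau\beta f+D^*(\widetilde z-z_0)$$

lies in $\tau\beta f+W$. Hence $J_\rho(u)\ge\tau\beta\kappa>3^{1/q}$. But (4.9) gives $\|u\|_q/\rho\le3^{1/q}$, and $\|u\|_2\le\tau\beta+1/2<\tau\beta\kappa$. This is a contradiction.

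If $\kappa<2$, take $\widetilde D^*=D^*\Pi$, where $\Pi$ is the orthogonal projection onto $z_1^\perp$. Then $\tau\le1$, every solution is a multiple of $z_1$, and (4.8) applies.

*Step 4: Part (c).* Use Lemma 4.1(ii) with $V=W$, and (4.1) with $t=\rho$. □

**Proof of Theorem 3.3.**

*Step 1: From D-RIP to (4.4).* We use the block decomposition of [1,2]. Let $v=D^*h$ and $|T|\le s$. Split $T^c$ into blocks $T_1,T_2,\dots$ of size $6s$, by decreasing magnitude of $v$. Then

$$S:=\sum_{j\ge2}\|v_{T_j}\|_2\le(6s)^{-\gamma}\|v_{T^c}\|_q.$$

For $h_1=Dv_{T\cup T_1}$, the D-RIP gives $\sqrt{1-\delta}\,\|h_1\|_2\le\|Ah\|_2+\sqrt{1+\delta}\,S$. Also $\|h\|_2^2\le\langle h,h_1\rangle+S^2$, so $\|h\|_2^2\le\|h_1\|_2^2+2S^2$. Thus

$$\|h\|_2\le\frac{\|Ah\|_2}{\sqrt{1-\delta}}+\vartheta s^{-\gamma}\|v_{T^c}\|_q,\qquad\vartheta=6^{-\gamma}\sqrt{\frac{3-\delta}{1-\delta}}<1.$$

Since $\|v_T\|_q\le s^\gamma\|h\|_2$, this gives $D$-NSP$_q$ with constant $\vartheta^q$. It also gives $\rho\ge s^\gamma$, and

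$$F_T(v)\ge s^{\gamma q}\big[(\theta\vartheta^{-q}+\theta-2)\|h\|_2^q-C\|Ah\|_2^q\big].$$

For $\theta$ close enough to one, (4.4) holds with $\lambda=cs^\gamma\le\rho$ and $K=C$.

*Step 2: Part (a).* By (4.1), $\kappa_\lambda\le C\Phi(p)$. Proposition 4.3 then gives (3.1).

Now let $D$ be local, and let $f\in U$ be a unit vector. Apply Lemma 4.1(i) to $\ker(AD)$, which has codimension $m$. For the resulting $u$, the vector $Pu$ lies in $f+W$, is $2Lm$-sparse, and has Euclidean norm at most $\sqrt{2n/m}$. Lemma 4.2(i) gives $\lambda\le Cm^\gamma$. Hence $\kappa_\lambda^0\le C\Phi(m)$, and the local case of Proposition 4.3 applies.

*Step 3: The frame for part (b).* Put $b=\lfloor p/4\rfloor$, $l=\lfloor n/(2b)\rfloor\ge n/p$ and $m_0=\lfloor m/4\rfloor$. For large $C_0$ we have $700s+2\le m/4$.

Choose disjoint subsets $I_0,\dots,I_b$ of $\{2,\dots,n\}$ with $|I_0|=700s$ and $|I_i|=l$ for $i\ge1$. Let $g$ and $f$ be the normalized indicator vectors of $I_0$ and $I_1\cup\dots\cup I_b$, respectively. Set

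$$\Lambda=b^\gamma\sqrt l,\qquad R=\frac{\Lambda}{2(700s)^\gamma},\qquad v=Rg-f.$$

Then $\|Rg\|_q=\Lambda/2$ and $R\ge c\Phi(p)$. Also $R\ge10$ for large $C_0$. A kernel vector with a heavy head and a flat tail also appears in [5]. Dividing the tail into $b$ blocks is what produces the dependence on $p$.

Let $V_0$ consist of the vectors that vanish on $\{1\}\cup I_0$ and sum to zero on each $I_i$, $i\ge1$. The sum of $f$ over each of these blocks is $\sqrt{l/b}$. Therefore

$$\|\beta f+w\|_q\ge|\beta|\Lambda\qquad(\beta\in\mathbb R,\ w\in V_0).\tag{4.10}$$

Choose a subspace $V_1\subset V_0$ of dimension $d-m-1+m_0$. This is possible because $m_0+700s+b\le p$. The sum of $V_1$, $\mathbb Rf$ and $\mathbb R^{\{1\}\cup I_0}$ has dimension at most $d$. Enlarge it to a $d$-dimensional space $U$, and let $D^*$ be an isometry from $\mathbb R^d$ onto $U$.

*Step 4: The matrix.* Let $Q$ be the orthogonal projection onto $v^\perp$. If $x$ is $7s$-sparse, then $Px$ agrees with $x$ on $I_0$, so $|\langle Px,g\rangle|\le\|Px\|_2/10$. Since $R\ge10$, we get $|\langle Px,v\rangle|\le\|v\|_2\|Px\|_2/5$. Hence

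$$\|QPx\|_2^2\ge\tfrac{24}{25}\|Px\|_2^2=\tfrac{24}{25}\|Dx\|_2^2.$$

By (F1), some $m_0\times n$ matrix $G$ preserves the squared norms of all these $QPx$, and of $Qf$, within relative error $1/8$. Choose a subspace $W_0\subset V_1\cap\ker G$ of dimension $d-m-1$, and put $W=\mathbb Rv\oplus W_0$. As $W_0\perp v$, the map $GQ$ vanishes on $W$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $(DW)^\perp$. The matrix

$$DQG^*GQD^*+\tfrac14\Pi$$

is positive semidefinite with kernel $DW$. So it equals $A^*A$ for an $m\times d$ matrix $A$ of rank $m$, and $D^*(\ker A)=W$. We have $\nu_A\ge1/2$ and $0<\|ADf\|_2^2\le11/8$. For $7s$-sparse $x$,

$$\tfrac78\cdot\tfrac{24}{25}\|Dx\|_2^2\le\|ADx\|_2^2\le\tfrac{11}8\|Dx\|_2^2.$$

Thus $\delta_{7s}\le3/8$.

*Step 5: The minimizers.* Let $\mathbf e_1$ be the first coordinate vector, and put $z_0=D\mathbf e_1$, so that $D^*z_0=\mathbf e_1$. For $t>0$, each element of $\mathbf e_1+tf+W$ has the form $\mathbf e_1+\beta Rg+(t-\beta)f+w$ with $w\in W_0$. By (4.10), the $q$th power of its quasinorm is at least

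$$1+(|\beta|\Lambda/2)^q+(|t-\beta|\Lambda)^q.$$

This exceeds $1+(t\Lambda/2)^q$ unless $\beta=t$. The unique minimizer on the coset is therefore $\mathbf e_1+tRg$.

Take $B=A$ and $\widetilde D^*=D^*+tfz_0^*$. Since $z_0\perp\ker A$, we have $\widetilde D^*(z_0+h)=\mathbf e_1+tf+D^*h$ for $h\in\ker A$. The unique solution is $z_0+tDv$, and its error is at least $tR$.

Alternatively, take $\widetilde D=D$ and $B=A+t(ADf)z_0^*$. The feasible coefficient vectors again form $\mathbf e_1+tf+W$, so the error is $tR$. Here $\zeta$ is a positive multiple of $t$, and $\zeta\le3t$. Rescaling $t$ completes the proof. □

**Proof of Theorem 3.4.** Normalize $\|z_0\|_2=1$, and take $\Psi$ and $N\ge2m$ from Lemma 4.2.

*Step 1: Part (a).* Since $n-d\ge n/(L+1)$, Lemma 4.1(ii) gives a unit vector $f\perp U$ at $\ell^q$ distance at least $cd^\gamma$ from $U$. Take $\phi$ from Step 2 of the proof of Theorem 3.1, and put $\widetilde D^*=D^*+\tau f\phi^*$. Then $D\widetilde D^*=I$, because $Df=0$. By (4.9) and Lemma 4.2(i), every solution satisfies

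$$c\,d^\gamma\,\tau\,|\langle\phi,\widetilde z\rangle|\le\|\widetilde D^*\widetilde z\|_q\le(s^{\gamma q}+\rho^q)^{1/q}\le Ck^\gamma.$$

If $\tau$ is a sufficiently large multiple of $\tau_0$, then $|\langle\phi,\widetilde z\rangle|\le1/5$. Now apply (4.8).

*Step 2: The Gaussian event.* Put $s_1=\lfloor c_1k\rfloor$. Since $n\le Ld$,

$$s_1\log(en/s_1)\le c_1\big(2+\log(L/c_1)\big)m.$$

For small $c_1$, (F1) gives $\delta_{7s_1}\le1/8$. Hence (4.4) holds at order $s_1$, with $\lambda\asymp k^\gamma$ and $K=C$. We choose the constant in $s\le ck$ so that $s+L\le s_1$. We also require the conclusions of (F2) for the Gaussian matrices $A$ and $A\Psi$. All this holds with probability at least $1-Ce^{-cm}$.

*Step 3: The upper bound in (b).* We first pass from the $\ell^1$ quotient property to its $\ell^q$ form, as was done for bases in [7]. Any $y$ equals $A\Psi a$ with $\|a\|_1\le C\sqrt k\,\|y\|_2$. By the D-RIP, the columns of $A\Psi$ have norm at most $2$. Apply (F4) with $l$ a large integer of order $k$. It gives $a'$ with

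$$\|y-A\Psi a'\|_2\le\|y\|_2/2,\qquad\|a'\|_q\le Ck^\gamma\|y\|_2.$$

Repeat this on the residuals and sum the $q$th powers. We obtain $z$ with $Az=y$ and $\|D^*z\|_q\le Ck^\gamma\|y\|_2$. By (4.4) with $T=\emptyset$, also $\|z\|_2\le C\|y\|_2$. Therefore

$$\kappa_\lambda^0\le C\|A\|_{op}\le C\sqrt{d/m}.$$

By (4.1), $\kappa_\lambda\le C/\tau_0$. If $n=d$, then $\kappa_\lambda=\kappa_\lambda^0$. In both stated ranges of $t$, Proposition 4.3 applies and gives $\mathcal E(t;z_0)\le Ct\sqrt{d/m}$. It also gives $\widetilde D$-NSP$_q$ of order $s_1$ whenever $\tau\le t$.

*Step 4: The lower bound in (b).* We use the averaging argument of [9]. Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$. Since $\sum_i\|\Pi\psi_i\|_2^2\le m$, some column $\psi$ of $\Psi$ has $\|\Pi\psi\|_2^2\le m/N\le1/2$. Put

$$z_1=z_0+\beta(\psi-\Pi\psi),\qquad|\beta|=t\sqrt{N/m},$$

with the sign of $\beta$ chosen so that $\|z_1\|_2\ge1$. Define

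$$\widetilde D^*=D^*+\beta\,(D^*\Pi\psi)\,z_1^*/\|z_1\|_2^2.$$

Then $\tau\le t$, $Az_1=Az_0$, and $\widetilde D^*z_1=D^*(z_0+\beta\psi)$ is $s_1$-sparse. By $\widetilde D$-NSP$_q$, the unique solution of (1.1) with exact data is $z_1$. Its error is at least $|\beta|/\sqrt2\ge t\sqrt{d/(2Lm)}$. □

## References

[1] A. Aldroubi, X. Chen, A.M. Powell, Perturbations of measurement matrices and dictionaries in compressed sensing, Appl. Comput. Harmon. Anal. 33 (2012) 282–291.

[2] E. Candès, Y.C. Eldar, D. Needell, P. Randall, Compressed sensing with coherent and redundant dictionaries, Appl. Comput. Harmon. Anal. 31 (2011) 59–73.

[3] M. Herman, T. Strohmer, General deviants: An analysis of perturbations in compressed sensing, IEEE J. Sel. Topics Signal Process. 4 (2010) 342–349.

[4] X. Chen, H. Wang, R. Wang, A null space analysis of the $\ell_1$-synthesis method in dictionary-based compressed sensing, Appl. Comput. Harmon. Anal. 37 (2014) 492–515.

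[5] J. Cahill, X. Chen, R. Wang, The gap between the null space property and the restricted isometry property, Linear Algebra Appl. 501 (2016) 363–375.

[6] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1–13.

[7] R. Saab, Ö. Yılmaz, Sparse recovery by non-convex optimization – instance optimality, Appl. Comput. Harmon. Anal. 29 (2010) 30–48.

[8] S. Brugiapaglia, B. Adcock, Robustness to unknown error in sparse regularization, IEEE Trans. Inform. Theory 64 (2018) 6638–6661.

[9] A. Cohen, W. Dahmen, R. DeVore, Compressed sensing and best $k$-term approximation, J. Amer. Math. Soc. 22 (2009) 211–231.

[10] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008) 253–263.

[11] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

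[12] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010) 629–640.

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique.

[14] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[15] K.-O. Widman, Hölder continuity of solutions of elliptic systems, Manuscripta Math. 5 (1971) 299–308.
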